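# Rank-N-Contrast Can Require Spurious Features: Sharp Bounds for a Noisy Three-Level Target

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank-N-Contrast (RnC) trains regression features by matching the ranking of Euclidean feature distances to the ranking of label distances. In experiments it suppresses spurious attributes. We show that no general guarantee of this kind follows from minimizing the loss.

We study the one-view population loss over unconstrained encoders. The target is a three-level signal plus symmetric noise with a positive density up to half the level spacing. The input also contains a continuous nuisance variable that is independent of the target. For small $\epsilon$, every encoder within $\epsilon$ of the optimal loss devotes all but an $O(\epsilon)$ fraction of its variance to the nuisance, and this bound is tight.

For these tasks we also determine the least excess loss in feature dimension $d$ with batch size $n+1\ge3$, up to constants that depend only on the task. As $n$ grows, it passes through four regimes: $\sqrt{n/d}$, $d^{-2/5}$, $n^{1/4}d^{-1/2}$ and $d^{-1/3}$. The rates are attained by placing the nuisance on a simplex, on generalized quadrangles, and on a sphere. For more than three levels, the same upper bounds hold, and we prove weaker polynomial lower bounds at each fixed batch size.

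## 1 Introduction

A representation for regression should follow the target and ignore unrelated parts of the input. Zha et al. [1] motivate RnC with a failure of the second requirement: a temperature predictor trained with the $L_1$ loss groups its images by webcam, whereas RnC features follow the temperature. They also prove that the features of a batch are ordered by label once the batch loss is close to an explicit lower bound. For scalar labels, one dimension suffices to approach that bound, since the features can be large multiples of the labels.

However, an encoder must compute its features from the input, which seldom determines the label exactly. One might expect the best encoder to arrange the predictable part of the label in a few dimensions and discard everything else. A variable independent of the label looks especially useless, since it cannot help to predict any ranking.

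We show that this expectation fails for the similarity that RnC uses by default, the negative $L_2$ distance. It fails even when the noise has arbitrarily small variance and never reverses the labels of two different signal levels. For the one-view population loss and the tasks defined in Sec. 3, our contributions are as follows:

- **Nuisance is forced.** With three signal levels, a small excess loss $\epsilon$ forces inputs with the same signal to lie at average distance $\Omega(1/\epsilon)$. The label then explains only an $O(\epsilon)$ fraction of the feature variance. Both bounds are tight.
- **A sharp law in dimension and batch size.** With three levels, we find the least excess loss up to constants for every dimension and every batch size of at least three. In particular, no finite dimension is optimal.
- **More levels.** For any number $m\ge3$ of levels and any fixed batch size of at least three, the explained fraction is $O(\sqrt\epsilon)$. The least excess loss in dimension $d$ is $\Omega(d^{-2/3})$ and $O(d^{-1/2})$.

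## 2 Related Work

**Theory of Contrastive Regression.** RnC applies a listwise ranking likelihood [2] to each anchor. The theorems of [1] treat the features of one batch as free vectors, and our results are consistent with them. Omar and Gal [3] prove that, for a single anchor, RnC locally rewards the correction of a misordered pair. Zhang et al. [4] connect ordinality with features that are concentrated given the label. Vock et al. [5] characterize the optima of weighted InfoNCE losses through Euclidean distance matrices, including for continuous labels. Their approach is the closest to ours, but it concerns different losses on a fixed sample. We know of no earlier rate in dimension for the population RnC loss.

**Collapse and Nuisance.** Known results on supervised contrastive optima mostly point toward collapse. SupCon maps each class to a point under the conditions of [6, 5]. Levi et al. [7] show that label noise produces class collapse for triplet and margin losses. In our setting, label noise has the opposite effect.

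For inner-product similarities, Saunshi et al. [8] use convexity to show that averaging an encoder over disjoint sets of augmentations cannot raise the loss. We start from the same convexity, but a mean of Euclidean distances need not be a distance between means. Zhao et al. [9] exhibit a preference for per-view nuisance in a self-supervised objective that rewards matching a reference distribution. The loss studied here has no such term.

**Dimension Lower Bounds.** Worst-case triplet systems can require dimension linear in the number of items [10], and accuracy can collapse below the true dimension [11]. Our labels lie on a line, so their triplets pose no such obstacle.

**Tools.** We use Schoenberg's theory of negative type [12]. Adding a simplex in fresh coordinates is a classical device in multidimensional scaling [13]. Our rank inequality (Lemma 6) builds on the trace bound for rank, which Balla [14] applies to spherical codes with one-sided constraints. It also borrows two ideas from the study of second eigenvalues of dense graphs, namely entrywise products and triangle counts; see Räty, Sudakov and Tomon [15]. The spherical codes obtained from generalized quadrangles are classical [16, 17].

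## 3 Our Example: A Noisy Target with an Independent Nuisance

**Problem Setup.** Write $[m]=\{1,\dots,m\}$. A *task with $m\ge3$ levels* consists of three independent random variables:

- a signal $X\in[m]$ with $p_a=\mathbb P(X=a)>0$ for every $a$;
- a noise $Z$ whose density is even, positive on $(-\frac12,\frac12)$, and zero elsewhere;
- a nuisance $U$, uniform on $[0,1]$.

The input is $(X,U)$ and the label is $Y=X+Z$. For example, $Y$ may be uniform on $(\frac12,m+\frac12)$, with the input revealing the nearest integer. Note that $Y$ determines $X$. An *encoder* is any square-integrable map $f:[m]\times[0,1]\to\mathbb R^d$.

**The Population Loss.** Draw independent samples indexed by $0,1,\dots,n$, where $n\ge2$ and sample $0$ is the anchor. Put $T_j=|Y_j-Y_0|$ and $\mathcal S_j=\{k\in[n]:T_k\ge T_j\}$. Ties have probability zero. Define

$$
\ell(D_1,\dots,D_n)=\frac1n\sum_{j=1}^n\log\sum_{k\in\mathcal S_j}e^{D_j-D_k},
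\qquad
\mathcal L_n(f)=\mathbb E\,\ell(D_1,\dots,D_n),
$$

where $D_j=\|f(X_0,U_0)-f(X_j,U_j)\|_2$.

This is the expected RnC loss of a batch of size $n+1$ in the one-view form of [1, App. G.3], with the default label distance and feature similarity. The temperature is absorbed into the scale of $f$.

**Interpretation.** Take $m=3$. For an anchor at level 1, samples at level 3 are always ranked last, so the loss always gains by separating these two levels further. Adjacent levels are sometimes confused, so their separation must stay bounded.

Measure the separation of two levels by their mean distance minus the average of their two within-level mean distances. Suppose both adjacent separations equal $s$. If the encoder ignores $U$, the triangle inequality limits the outer separation to $2s$. If it uses $U$ to add a large and nearly constant amount $\lambda^2$ to all squared distances, then

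$$
\sqrt{\lambda^2+2\lambda\|g-g'\|^2}=\lambda+\|g-g'\|^2+O(1/\lambda).
$$

The loss ignores the additive term $\lambda$. Distances therefore act like squared distances, and the outer separation can approach $4s$.

In finite dimension the added amount must fluctuate, and fluctuations increase the loss. A pair that is too close affects up to $n$ ranking terms, whereas a pair that is too far mainly affects one. This asymmetry makes the batch size matter.

## 4 Theoretical Analysis

Appendix A contains the proofs of the results below.

**Notations.** Positive constants $c,C,\epsilon_0$ depend only on the task unless stated otherwise. In particular, they do not depend on $n$, $d$ or $f$. Let $\mathcal L_n^{\rm opt}$ be the infimum of $\mathcal L_n$ over encoders of all dimensions. We call $f$ *$\epsilon$-optimal* if $\mathcal L_n(f)\le\mathcal L_n^{\rm opt}+\epsilon$. The least excess loss in dimension $d$ is

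$$
\mathcal E(d,n)=\inf_{f\text{ into }\mathbb R^d}\mathcal L_n(f)-\mathcal L_n^{\rm opt}.
$$

Our bounds are stated in terms of the rate

$$
\rho(d,n)=
\begin{cases}
\sqrt{n/d}, & n\le d^{1/5},\\
d^{-2/5}, & d^{1/5}\le n\le d^{2/5},\\
n^{1/4}d^{-1/2}, & d^{2/5}\le n\le d^{2/3},\\
d^{-1/3}, & n\ge d^{2/3}.
\end{cases}
$$

First, we quantify how much of a representation is nuisance.

**Definition 1 (Spread and label share).** Let $U'$ be an independent copy of $U$, and let $\operatorname{Var}$ denote the trace of the covariance. The *spread* of $f$ and, for nonconstant $f$, its *label share* are

$$
R(f)=\mathbb E\|f(1,U)-f(1,U')\|,
\qquad
\operatorname{sh}(f)=\frac{\operatorname{Var}\big(\mathbb E[f(X,U)\mid Y]\big)}{\operatorname{Var}\big(f(X,U)\big)}.
$$

The remaining fraction $1-\operatorname{sh}(f)$ is the variance caused by $U$ at a fixed signal. An encoder that ignores $U$ has spread zero and, unless it is constant, label share one.

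Next, we bound what can be achieved in dimension $d$.

**Theorem 1 (Upper bound).** *For every task with $m\ge3$ levels, all $d\ge1$ and all $n\ge2$, we have $\mathcal E(d,n)\le C\rho(d,n)$.*

The construction encodes $U$ on a simplex in the first regime, on orthogonal copies of a generalized quadrangle in the middle two, and on a sphere in the last. Heavy use of $U$ cannot be avoided.

**Theorem 2 (Forced nuisance).** *Let $m=3$, $n\ge2$ and $0<\epsilon\le\epsilon_0$. Every $\epsilon$-optimal encoder, in any dimension, satisfies*

$$
R(f)\ge c/\epsilon\qquad\text{and}\qquad\operatorname{sh}(f)\le C\epsilon .
$$

*Conversely, some $\epsilon$-optimal encoder has $R(f)\le C/\epsilon$ and $\operatorname{sh}(f)\ge c\epsilon$.*

In particular, when $m=3$, every encoder that ignores $U$ has excess loss above $\epsilon_0$ at every batch size. We then show that all four regimes of Theorem 1 are optimal.

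**Theorem 3 (Main theorem).** *For every task with $m=3$ levels, all $d\ge1$ and all $n\ge2$,*

$$
c\,\rho(d,n)\le\mathcal E(d,n)\le C\rho(d,n).
$$

**From Three Levels to Many.** Nuisance remains necessary with more levels, although our bounds no longer match.

**Theorem 4 (Any number of levels).** *Fix a task with $m\ge3$ levels and fix $n\ge2$, and allow the constants to depend on both. For $0<\epsilon\le\epsilon_0$, every $\epsilon$-optimal encoder has $R(f)\ge c/\sqrt\epsilon$ and $\operatorname{sh}(f)\le C\sqrt\epsilon$. Moreover, $c\,d^{-2/3}\le\mathcal E(d,n)\le C\,d^{-1/2}$ for all $d\ge1$.*

## 5 Further Discussions

**Does the effect need a continuous nuisance?** No. Let $m=3$, and suppose the encoder sees only $X$ and one of $M$ equally likely webcams, chosen independently of the label. The webcam can be written as a function of $U$. The simplex construction in Appendix A.2 then has excess loss $O(\sqrt{n/M})$. When $n/M$ is small enough, Theorem 2 shows that every such encoder within $\sqrt{n/M}$ of their infimal loss has label share $O(\sqrt{n/M})$.

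**Is the similarity measure responsible?** Yes. With unnormalized inner-product similarity, the optimal loss is again $\mathcal L_n^{\rm opt}$. It is approached in dimension $m$ by encoders that ignore $U$ (Appendix B).

## 6 Limitations

We analyze the one-view population loss without norm constraints. Two-view batches, weight decay and training dynamics are not covered, and any of them may contribute to the robustness observed in [1]. Our constants depend on the signal and noise distributions. A small label share does not by itself imply a poor linear probe, and our constructions keep the signal in separate coordinates. For $m>3$, we leave open whether the rate in Theorem 1 is always sharp.

## 7 Conclusion

Near-optimality of the population RnC loss cannot in general guarantee that features ignore spurious attributes. On the noisy tasks studied here, it forces an independent nuisance to account for almost all of their variance. For three signal levels, we determined up to constants both this share and the cost of a finite feature dimension.

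## A Proofs

Constants may change from line to line, and $\epsilon_0\le1$ is decreased finitely many times. Let $n_b=|\{k\in[n]:X_k=b\}|$. For a matrix $A$, let $\operatorname{osc}A$ be its largest entry minus its smallest, $\|A\|_\infty$ its largest absolute entry, and $A^{\circ2}$ its entrywise square. We use the functions

$$
\phi(t)=e^t-1-t,\qquad h(t)=\min\{t^2,|t|\},\qquad
\psi_n(t)=\begin{cases}h(t),&t\le1,\\ \min\{t^3,nt\},&t\ge1,\end{cases}
$$

$$
\chi_n(R)=\max\big\{\min\{n,\sqrt R\},\ \min\{\sqrt n,R\}\big\}.
$$

For $\lambda=1/\rho(d,n)$, the value of $\chi_n(\lambda)$ in the four regimes is $n$, $\sqrt\lambda$, $\sqrt n$ and $\lambda$, respectively. In every regime,

$$
\lambda^2\chi_n(\lambda)=d. \tag{1}
$$

### A.1 The Problem for Mean Distances

For a real $m\times m$ matrix $A$, not necessarily symmetric, set

$$
F(A)=\mathbb E\,\ell(A_{X_0X_1},\dots,A_{X_0X_n}).
$$

The function $F$ is convex and is unchanged when a constant is added to a row. Its first derivative in a direction $H$ is at most $2\|H\|_\infty$ in absolute value. Its second derivative is an average of variances and is at most $\|H\|_\infty^2$. Hence $F$ and $\nabla F$ are Lipschitz, uniformly in $n$.

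Let $\mathcal C$ be the convex cone of symmetric matrices with $z^\top Az\le0$ for all $z\perp\mathbf1$. By Schoenberg's criterion [12], $A\in\mathcal C$ exactly when there are $g_1,\dots,g_m\in\mathbb R^{m-1}$ with

$$
A_{ab}=\|g_a-g_b\|^2+\tfrac12(A_{aa}+A_{bb})=\beta_a+\beta_b-2\langle g_a,g_b\rangle, \tag{2}
$$

where $\beta_a=\|g_a\|^2+A_{aa}/2$. If $z\perp\mathbf1$ and $\sum_az_ag_a=0$, expanding the square gives

$$
z^\top A^{\circ2}z=2\langle z,\beta\rangle^2+4\Big\|\sum_az_ag_ag_a^\top\Big\|_{\rm F}^2. \tag{3}
$$

The *mean distance matrix* of an encoder is $A_{ab}=\mathbb E\|f(a,U)-f(b,U')\|$. It belongs to $\mathcal C$ because Euclidean distance has negative type [12]. Jensen's inequality, conditional on the labels, gives

$$
\mathcal L_n(f)\ge F(A)\ge F^*:=\inf_{\mathcal C}F. \tag{4}
$$

**Lemma 1 (Bounded sublevel sets).** *We have $F\ge F(0)-\log m$. There is $B\ge1$, depending only on the task, such that $\operatorname{osc}A\le B$ whenever $A\in\mathcal C$ and $F(A)\le F(0)+1$. In particular, $F^*$ is attained.*

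*Proof.* Let $r=|\mathcal S_1|$, and let $r_b$ count the samples of level $b$ in $\mathcal S_1$. By exchangeability,

$$
F(A)-F(0)=\mathbb E\log\sum_b\frac{r_b}{r}\exp(A_{X_0X_1}-A_{X_0b}).
$$

The integrand is at least the nonpositive quantity $\log(r_{X_1}/r)$. Averaging over the choice of sample 1 shows that the mean of this quantity is $-\frac1n\mathbb E\log(n!/\prod_bn_b!)\ge-\log m$. This proves the first claim.

Fix $a$, and let $(b,b')$ be $(a,a')$ or $(a',a)$, where $|a-a'|=1$. The event $\{X_0=a,X_1=b,X_2=b',T_1<T_2\}$ has positive probability, since the noise density is positive on $(-\frac12,\frac12)$. So there is $\eta\in(0,1)$, independent of $n$, such that with probability at least $\eta$,

$$
X_0=a,\qquad X_1=b,\qquad \mathbb P(X_2=b',\,T_2>T_1\mid Y_0,Y_1)\ge\eta.
$$

Given such $Y_0,Y_1$, the variable $r_{b'}/n\in[0,1]$ has mean at least $\eta/2$. It is therefore at least $\eta/4$ with probability at least $\eta/4$.

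Thus the integrand is at least $\log(\eta/4)+A_{ab}-A_{ab'}$ on an event $\Omega$ with $\mathbb P(\Omega)\ge\eta^2/4$. Using the previous bound off $\Omega$, we get

$$
1\ge-\log m+\log(\eta/4)+\mathbb P(\Omega)(A_{ab}-A_{ab'}).
$$

Hence $|A_{aa}-A_{aa'}|\le C$ for adjacent levels. By symmetry of $A$, all diagonal entries are within $C$ of each other, and $\|g_a-g_{a+1}\|\le C$ in (2). The triangle inequality and (2) now bound $\operatorname{osc}A$. Attainment follows by compactness after normalizing $A_{11}=0$. ∎

Write $\gamma_{ab}(A)=(p_ap_b)^{-1}\,\partial F/\partial A_{ab}$. Invariance under row shifts gives $\sum_bp_b\gamma_{ab}=0$.

**Lemma 2 (Signs of the gradient).**

*(i) If $\operatorname{osc}A\le B+1$, then $\gamma_{1m}\le-c$ and $\gamma_{m1}\le-c$.*

*(ii) If $a\ne b$ and $A_{aa}\ge A_{ab}$, then $\gamma_{aa}>\gamma_{ab}$.*

*Proof.* (i) Suppose $X_0=1$. Since $m\ge3$, each sample of level $m$ has larger $T$ than every sample of another level. A term $j$ of $\ell$ with $X_j=m$ therefore does not depend on $A_{1m}$. For any other $j$, the set $\mathcal S_j$ contains all $n_m$ samples of level $m$, and the derivative of that term is at most $-e^{-B-1}n_m/n$. Thus

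$$
\frac{\partial F}{\partial A_{1m}}\le-p_1e^{-B-1}\frac{\mathbb E[n_m(n-n_m)]}{n^2}\le-\tfrac12p_1p_m(1-p_m)e^{-B-1}.
$$

The argument for $\gamma_{m1}$ is the same.

(ii) We have $\gamma_{ab}=\mathbb E[n\,\partial\ell/\partial D_1\mid X_0=a,X_1=b]$. Fix the anchor and samples $2,\dots,n$, and sort the latter by increasing $T$. Let $\Sigma_i$ be the sum of their weights $e^{-D_k}$ from position $i$ onward, with $\Sigma_n=0$. If exactly $s-1$ of them precede sample 1, then

$$
n\frac{\partial\ell}{\partial D_1}=1-\sum_{i=1}^s\frac{e^{-D_1}}{e^{-D_1}+\Sigma_i}.
$$

This expression is nondecreasing in $D_1$ and strictly decreasing in $s$.

Since the noise is even, we may couple the two conditional laws of $Y_1$ as $a+Z$ and $b-Z$. The first value is closer to $Y_0=a+Z_0$, because $|Z-Z_0|<1-|Z+Z_0|$. So its value of $s$ is never larger. It is strictly smaller with positive probability, for instance when $Z$ and $Z_0$ are near $0$ and $Y_2$ is near $a+\frac14$. ∎

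Matrices of mean *squared* distances also belong to $\mathcal C$. The next lemma shows that a near-minimizer of $F$ is close to a matrix whose entrywise square does not.

**Lemma 3 (Obstruction).** *Let $A\in\mathcal C$ satisfy $F(A)\le F^*+\epsilon$, where $0<\epsilon\le\epsilon_0$. There are a matrix $A'$ and a vector $z\perp\mathbf1$ with*

$$
\|z\|\le C,\qquad z^\top(A')^{\circ2}z\ge c,\qquad\|A-A'\|_\infty\le\theta
$$

*in each of the following cases.*

*(i) $m=3$ and $\theta=C\epsilon$. In this case also $\|g_1-g_2\|\ge c$ in the representation (2) of $A$.*

*(ii) $m\ge3$ and $\theta=C\sqrt\epsilon$, with constants that may depend on $n$.*

*Proof.* Lemma 1 gives $\operatorname{osc}A\le B$. Let $\mathbf e_a$ denote the standard basis vectors, and put $H_0=\mathbf e_1\mathbf e_m^\top+\mathbf e_m\mathbf e_1^\top$.

(i) Let $H\in\mathcal C$ with $\|H\|_\infty\le2$. Then $A+\sqrt\epsilon H\in\mathcal C$, so Taylor's theorem gives $\langle\nabla F(A),H\rangle\ge-3\sqrt\epsilon$. Taking $H=-\mathbf e_a\mathbf e_a^\top$ and $H=\mathbf e_a\mathbf1^\top+\mathbf1\mathbf e_a^\top$, and recalling the row identity, we obtain

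$$
\gamma_{aa}\le C\sqrt\epsilon,\qquad\sum_bp_b\gamma_{ba}\ge-C\sqrt\epsilon,\qquad\sum_bp_b\gamma_{ab}=0.
$$

Apply these relations with $a=1$ and $a=3$, together with Lemma 2(i). For small $\epsilon_0$ they give $\gamma_{12},\gamma_{21},\gamma_{32},\gamma_{23}\ge c$. Hence $\gamma_{ab}-\gamma_{aa}\ge c$ whenever $|a-b|=1$.

By Lemma 2(ii), $A_{ab}>A_{aa}$ for these pairs. Moreover, lowering the single entry $A_{ab}$ to $A_{aa}$ would make $\gamma_{ab}-\gamma_{aa}$ negative. Since $\nabla F$ is Lipschitz, $A_{ab}-A_{aa}\ge c$. By (2), the lengths $\alpha_1=\|g_1-g_2\|$ and $\alpha_3=\|g_3-g_2\|$ lie in $[c,C]$.

Define $A'\in\mathcal C$ by (2), using the diagonal of $A$ and the collinear points $-\alpha_1,0,\alpha_3$. Then $A'=A+tH_0$ with $t\ge0$, by the triangle inequality. The matrix $A+\min\{t,1\}H_0$ lies in $\mathcal C$, so Lemma 2(i) gives $c\min\{t,1\}\le\epsilon$. Thus $t\le C\epsilon$. For $z=(\alpha_3,-\alpha_1-\alpha_3,\alpha_1)$, identity (3) gives

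$$
z^\top(A')^{\circ2}z\ge4\alpha_1^2\alpha_3^2(\alpha_1+\alpha_3)^2\ge c.
$$

(ii) Fix a minimizer $A^*$, and let $g_a,\beta_a$ now refer to $A^*$. At any matrix of oscillation at most $B$, the second derivative of $F$ in a symmetric direction $H$ is at least $c(H_{ab}-H_{ab'})^2$ for all $a,b,b'$. To see this, keep only the term with $\mathcal S_j=[n]$ and the event $\{X_0=a,X_1=b,X_2=b'\}$. Since $H$ is symmetric, the second derivative is at least $c(\operatorname{osc}H)^2$.

By optimality of $A^*$, it follows that $\operatorname{osc}(A-A^*)\le C\sqrt\epsilon$. We take $A'$ to be $A^*$ plus the constant $A_{11}-A^*_{11}$.

Let $\mathcal N=\{z\perp\mathbf1:\sum_az_ag_a=0\}$. On $\mathcal N$, the right side of (3) is unchanged when a constant is added to the matrix. It remains to find one $z\in\mathcal N$ at which it is positive. We use two facts.

- $\mathcal N\ne\{0\}$. Otherwise $A^*$ is negative definite on $\mathbf1^\perp$. Then $A^*+tH_0\in\mathcal C$ for small $t>0$, contradicting Lemma 2(i).
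- The rows of $A^*$ are distinct. If rows $a\neq b$ agree, then $A^*_{aa}=A^*_{ab}=A^*_{bb}$. Put $y=\mathbf e_a/p_a-\mathbf e_b/p_b$. The derivative of $F$ along $-yy^\top\in\mathcal C$ is $-(\gamma_{aa}-\gamma_{ab})-(\gamma_{bb}-\gamma_{ba})$, which is negative by Lemma 2(ii).

Suppose that (3) vanishes on all of $\mathcal N$. Then each $z\in\mathcal N$ satisfies $\langle z,\beta\rangle=0$ and $\sum_az_ag_ag_a^\top=0$. Consequently $(z_a\langle v,g_a\rangle)_a\in\mathcal N$ for every vector $v$. By iteration, $(z_a\pi(g_a))_a\in\mathcal N$ for every polynomial $\pi$.

Choose $z\in\mathcal N$ and $a$ with $z_a\ne0$. Choose $\pi$ equal to $1$ at $g_a$ and to $0$ at every $g_b\ne g_a$. The resulting vector has sum zero, so $g_b=g_a$ for some $b\ne a$. Then $\mathbf e_a-\mathbf e_b\in\mathcal N$, which gives $\beta_a=\beta_b$. Rows $a$ and $b$ therefore agree, a contradiction. ∎

We also record an identity used twice below. Given a matrix $A$, put $\xi_k=A_{X_0X_k}-D_k$. Let $w_j=(w_{jk})_k$ be the probability vector on $\mathcal S_j$ proportional to $\exp(-A_{X_0X_k})$. These weights depend only on the labels, and

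$$
\mathcal L_n(f)-F(A)=\mathbb E\,\frac1n\sum_j\Big(-\xi_j+\log\sum_kw_{jk}e^{\xi_k}\Big). \tag{5}
$$

### A.2 Proof of Theorem 1

We construct encoders with $\mathcal L_n(f)\le F^*+C\rho(d,n)$. Since $\rho(d,n)\to0$ as $d\to\infty$, this and (4) also prove

$$
\mathcal L_n^{\rm opt}=F^*. \tag{6}
$$

For bounded $d$, a constant encoder suffices by Lemma 1, because $\rho\ge d^{-1/2}$. Assume that $d$ is large, and put $d'=d-m+1\ge d/2$.

**The encoder.** Choose a minimizer $A^*$ with entries in $[0,B]$, represented as in (2). Let $\lambda\ge2B$, and let $W$ map $[0,1]$ to unit vectors in $\mathbb R^{d'}$. Define

$$
f(a,u)=\big(\sqrt{2\lambda}\,g_a,\ s_aW(u)\big),\qquad s_a^2=\lambda^2/2+\lambda A^*_{aa}\le\lambda^2,
$$

with $s_a>0$. Put $\hat A_{ab}=(\lambda^2+2\lambda A^*_{ab})^{1/2}$. Then $\hat A_{ab}=\lambda+A^*_{ab}+O(1/\lambda)$, so $F(\hat A)\le F^*+C/\lambda$.

Let $\omega=\langle W(U),W(U')\rangle$. The distance $D$ between $f(a,U)$ and $f(b,U')$ satisfies $D^2=\hat A_{ab}^2-2s_as_b\omega$. Hence $\xi=\hat A_{ab}-D$ has the sign of $\omega$, and

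$$
|\xi|\le2\lambda|\omega|,\qquad2\hat A_{ab}\,\xi=\xi^2+2s_as_b\omega.
$$

Since $\mathbb E\omega=\|\mathbb EW\|^2\ge0$, we have $\mathbb E\xi\ge0$. So we may drop the terms $-\xi_j$ when bounding (5) for $\hat A$ from above.

Replacing one $\xi_k$ with $\omega=1$ by zero lowers each logarithm by at most $2\lambda$. After making these replacements, apply $\log x\le x-1$. This gives

$$
\mathcal L_n(f)\le F^*+\frac C\lambda+\Delta,
\qquad
\Delta=2\lambda n\,\mathbb P(\omega=1)+\max_{a,b}\mathbb E\big[(e^\xi-1)\mathbf1_{\omega<1}\big].
$$

Take $\lambda=1/\rho(d,n)\ge d^{1/3}$. By (1), it suffices to choose the law of $W$ so that $\Delta\le C\lambda\chi_n(\lambda)/d$.

**Simplex ($n\le d^{1/5}$).** Let $W$ be uniform on an orthonormal basis. Then $\omega\in\{0,1\}$ and $\Delta=2\lambda n/d'$.

**Generalized quadrangles ($d^{1/5}\le n\le d^{2/3}$).** We use the following classical configuration ([16]; see [17, Table 1]). For each prime power $q$, there are $(q+1)(q^3+1)$ unit vectors in dimension $q^3-q^2+q$ whose pairwise inner products lie in $\{-1/q,\,1/q^2\}$. They represent the points of a generalized quadrangle of order $(q,q^2)$.

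In this range, $\chi:=\chi_n(\lambda)=\max\{\sqrt\lambda,\sqrt n\}$ lies in $[d^{1/5},d^{1/3}]$. By Bertrand's postulate, choose a prime $q\in[\chi/4,\chi/2]$. Place $M=\lfloor d'/q^3\rfloor\ge d/(4q^3)$ copies of the configuration in orthogonal subspaces, and let $W$ be uniform on their union.

We have $\mathbb P(\omega=1)\le1/(Mq^4)$. The only other positive value of $\omega$ is $q^{-2}$. It occurs with probability at most $1/M$, and then $\xi\le2\lambda/q^2\le32$. Nonpositive values of $\omega$ give $e^\xi-1\le0$. Therefore

$$
\Delta\le\frac CM\Big(\frac{\lambda n}{q^4}+\frac\lambda{q^2}\Big)\le\frac{C\lambda}d\Big(\frac nq+q\Big)\le\frac{C\lambda\chi}d.
$$

**Sphere ($n\ge d^{2/3}$).** Let $W$ be uniform on the unit sphere. Then $\mathbb P(\omega=1)=0$, $\mathbb E\omega=0$ and $\mathbb E\omega^2=1/d'$, so $\mathbb E\xi\le2\lambda/d'$. The even moments of $\omega$ are at most those of $N(0,1/d')$. Using $\phi(t)\le2(\cosh t-1)$ and $\lambda=d^{1/3}$, we get

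$$
\Delta\le\frac{2\lambda}{d'}+2\big(e^{2\lambda^2/d'}-1\big)\le\frac{C\lambda^2}d. \qquad∎
$$

### A.3 Concentration of Distances

In this subsection, $m\ge3$ and $f$ is $\epsilon$-optimal with $0<\epsilon\le\epsilon_0$. Let $A$ be its mean distance matrix, and put $R=R(f)=A_{11}$. By (4), (6) and Lemma 1,

$$
F(A)\le F^*+\epsilon,\qquad\mathcal L_n(f)-F(A)\le\epsilon,\qquad|A_{ab}-R|\le B.
$$

Define the centered deviations $\xi_{ab}(u,u')=A_{ab}-\|f(a,u)-f(b,u')\|$.

**Lemma 4 (Cost of fluctuations).**

*(i) For all $a,b$, we have $\mathbb E\,h(\xi_{ab}(U,U'))\le C\epsilon$.*

*(ii) There is a set $G\subset[0,1]$ of measure at least $\frac12$ such that $\mathbb E\,\psi_n(\xi_{11}(u,U'))\le C\epsilon$ for every $u\in G$.*

*Proof.* For a probability vector $w$, put

$$
J_w(x)=\log\sum_kw_ke^{x_k}-\sum_kw_kx_k=\min_{t\in\mathbb R}\sum_kw_k\,\phi(x_k-t). \tag{7}
$$

Write $J_r$ for the case of $r$ equal weights. For i.i.d. arguments, $\mathbb EJ_r$ is nondecreasing in $r$. Indeed, a sample mean is the average of its leave-one-out means, and the logarithm is concave.

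Given the labels, every $\xi_k$ in (5) has mean zero. Hence $\mathbb E\frac1n\sum_jJ_{w_j}(\xi)\le\epsilon$.

Let $r=\max\{2,\lfloor n\min_ap_a/2\rfloor\}$, so that $cn\le r\le n$. Every nonzero weight $w_{jk}$ is at least $e^{-B}/n$. If $\mathcal S_j$ contains at least $r$ samples of level $b$, select the $r$ with the smallest indices. Since $\phi\ge0$, the last form of (7) shows that $J_{w_j}(\xi)$ is at least $c$ times $J_r$ of the selected deviations.

At least $(n_b-r+1)_+$ indices $j$ qualify. This number is independent of $X_0$, and its mean is at least $cn$. For $n\ge4/\min_ap_a$ this follows from $r\le np_b/2$. For the finitely many smaller $n$, it follows from $r=2\le n$. The selection depends only on the labels, so for all $a,b$,

$$
\mathbb E\,J_r\big(\xi_{ab}(U,U_1),\dots,\xi_{ab}(U,U_r)\big)\le C\epsilon. \tag{8}
$$

(i) We have $J_2(s,t)=\tilde h(s-t)$, where $\tilde h(t)=\log\cosh(t/2)$ is convex and comparable to $h$. By (8) and monotonicity in $r$, resampling the second argument of $\xi_{ab}$ changes it by an amount whose expected $h$-value is at most $C\epsilon$. Applying (8) to $(b,a)$ gives the same bound for the first argument.

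Since $h(s+t)\le4h(s)+4h(t)$, two independent copies $\xi,\xi'$ of $\xi_{ab}(U,U')$ satisfy $\mathbb E\tilde h(\xi-\xi')\le C\epsilon$. Jensen's inequality and $\mathbb E\xi'=0$ prove (i).

(ii) By (8), (i) and Markov's inequality, there are $\delta=C\epsilon$ and a set $G$ of measure at least $\frac12$ with the following property. For $u\in G$, the i.i.d. variables $x_k=\xi_{11}(u,U_k)$ satisfy

$$
\mathbb EJ_r(x)\le\delta,\qquad\mathbb Eh(x_1)\le\delta.
$$

Fix such a $u$. Note that $\mathbb E|x_1|\le\delta+\sqrt\delta$.

Let $\Omega_k$ be the event that the variables $(x_l)_{l\ne k}$ have $J_{r-1}\le1$ and average absolute value at most $1$. This event is independent of $x_k$. Its probability is at least $\frac12$ when $\epsilon_0$ is small, and on it $\sum_{l\ne k}e^{x_l}\le e^2r$.

Let $I=\{k:\Omega_k\text{ holds and }x_k\ge4\}$, and let $\bar x$ be the mean of $x_1,\dots,x_r$. For $k\in I$, we have $x_k-\bar x\ge(x_k-1)/2\ge x_k/4$. With $y_k=\phi(x_k/4)/r$, it follows that

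$$
J_r(x)=\log\Big(1+\frac1r\sum_k\phi(x_k-\bar x)\Big)\ge\log\Big(1+\sum_{k\in I}y_k\Big)\ge c\sum_{k\in I}\log(1+y_k).
$$

The last step is immediate when $|I|\le1$. When $|I|\ge2$, two of the events $\Omega_k$ hold, so $\sum_{k\in I}y_k\le\frac1r\sum_le^{x_l}\le2e^2$. On this range, $\log(1+t)\ge ct$. Taking expectations gives

$$
\mathbb E\big[r\log\big(1+\phi(x_1/4)/r\big)\mathbf1_{x_1\ge4}\big]\le C\delta.
$$

For $s\ge1$, put $r'=\min\{r,s^2\}$. The map $t\mapsto t\log(1+\phi(s)/t)$ is increasing, so

$$
r\log(1+\phi(s)/r)\ge r'\log(1+\phi(s)/r')\ge r'\log(1+\phi(s)/s^2)\ge c\min\{rs,s^3\}.
$$

Here we used that $s^{-1}\log(1+\phi(s)/s^2)$ is positive and continuous on $[1,\infty)$, with limit $1$. Since $r\ge cn$, we obtain $\mathbb E[\psi_n(x_1)\mathbf1_{x_1\ge4}]\le C\delta$. For $t\le4$, we have $\psi_n(t)\le16h(t)$. This proves (ii). ∎

**Lemma 5 (Second moments).** *For every $z\perp\mathbf1$, we have $z^\top A^{\circ2}z\le C(R+1)\epsilon\|z\|^2$. If $R\ge1$, then $\operatorname{sh}(f)\le C(1/R+\epsilon^2)$.*

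*Proof.* Let $G_a=\{u:\mathbb Eh(\xi_{aa}(u,U'))\le1\}$. By Lemma 4(i), its complement has measure at most $C\epsilon\le\frac12$. We repeatedly use $|t|\le1+h(t)$.

For $u\in G_a$, we have $\mathbb E\|f(a,u)-f(a,U')\|\le A_{aa}+2$. Apply the triangle inequality through one random point of each level. For $(u,u')\in G_a\times G_b$, this gives

$$
\|f(a,u)-f(b,u')\|\le A_{aa}+A_{ab}+A_{bb}+4\le C(R+1).
$$

On this set, therefore, $\xi_{ab}^2\le C(R+1)h(\xi_{ab})$.

Let $\mathbb E'$ denote expectation conditional on $(U,U')\in G_a\times G_b$. Then $\mathbb E'\xi_{ab}^2\le C(R+1)\epsilon$. Also $|\mathbb E'\xi_{ab}|\le C\epsilon$, because $\xi_{ab}$ is centered and the integral of $1+h(\xi_{ab})$ over the complement is at most $C\epsilon$.

Let $\mu_a$ and $\sigma_a^2$ be the mean and variance of $f(a,U)$ conditional on $U\in G_a$. Computing the mean squared distance under $\mathbb E'$ in two ways yields

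$$
A_{ab}^2=\|\mu_a-\mu_b\|^2+\sigma_a^2+\sigma_b^2+O((R+1)\epsilon). \tag{9}
$$

The main term has quadratic form $-2\|\sum_az_a\mu_a\|^2\le0$ on $\mathbf1^\perp$. This proves the first claim.

Now let $R\ge1$. From (9) and $|A_{ab}-R|\le B$,

$$
\|\mu_a-\mu_b\|^2=A_{ab}^2-\tfrac12(A_{aa}^2+A_{bb}^2)+O(R\epsilon)\le CR.
$$

The unconditional means are close to the $\mu_a$, since

$$
\|\mathbb Ef(a,U)-\mu_a\|\le2\,\mathbb E\big[\|f(a,U)-f(a,U')\|\,\mathbf1_{U\notin G_a}\big]\le CR\epsilon.
$$

Because $\mathbb E[f\mid Y]=\mathbb E[f\mid X]$, the numerator of $\operatorname{sh}(f)$ is at most $C(R+R^2\epsilon^2)$. The denominator is at least $p_1\operatorname{Var}f(1,U)\ge p_1R^2/2$. ∎

### A.4 Proof of Theorem 2

Let $A$ be the mean distance matrix of $f$, and take $A',z,\theta$ from Lemma 3(i). The entries of $A^{\circ2}$ and $(A')^{\circ2}$ differ by at most $C(R+1)\theta$. Lemma 5 then gives

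$$
c\le z^\top(A')^{\circ2}z\le C(R+1)(\epsilon+\theta). \tag{10}
$$

Since $\theta=C\epsilon$, we get $R\ge c/\epsilon\ge1$ when $\epsilon_0$ is small. The second part of Lemma 5 gives $\operatorname{sh}(f)\le C\epsilon$.

For the converse, use the simplex encoder of Appendix A.2 with $\lambda=C/\epsilon$ and $d'\ge n\lambda^2$. It is $\epsilon$-optimal when $C$ is large enough. Its spread is at most $\hat A_{11}\le C\lambda$, and its total variance is at most $C\lambda^2$.

Its first block of coordinates is a function of $X$ with variance $2\lambda\operatorname{Var}(g_X)$. This is at least $c\lambda$, by Lemma 3(i) applied to $A^*$. Hence its label share is at least $c/\lambda$. ∎

### A.5 Proof of Theorem 3

The remaining ingredient limits how nearly constant the distances between random points of $\mathbb R^d$ can be.

**Lemma 6 (Rank inequality).** *Let $R\ge16$ and $0<\delta\le1$. Let $V,V'$ be i.i.d. in $\mathbb R^d$, and suppose that almost surely*

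$$
\|V-V'\|\le3R\qquad\text{and}\qquad\mathbb E\big[\psi_n(R-\|V-V'\|)\mid V\big]\le\delta.
$$

*Then $d\delta\ge cR\,\chi_n(R)$ for an absolute constant $c>0$.*

*Proof.* We view bounded symmetric kernels as operators on $L^2$ of the law of $V$. Expectations of kernels are taken at $(V,V')$. Put

$$
\xi(v,v')=R-\|v-v'\|,\qquad K(v,v')=\frac{R^2-\|v-v'\|^2}R.
$$

Then $K\le R$, and $K$ equals $\xi$ times a factor in $[1,4]$. Since $\psi_n\ge h$, the function $\bar K(v)=\mathbb EK(v,V')$ satisfies $|\bar K|\le4(\delta+\sqrt\delta)\le8\sqrt\delta$. The centered kernel

$$
\kappa(v,v')=K(v,v')-\bar K(v)-\bar K(v')+\mathbb E\bar K=\frac2R\langle v-\mathbb EV,\,v'-\mathbb EV\rangle
$$

is positive semidefinite and has rank at most $d$. Its trace is $R-\mathbb E\bar K\ge R/2$.

Decompose $\kappa=S+P-Q$, where

$$
P=K\mathbf1_{\xi>\sqrt n},\qquad Q=-K\mathbf1_{\xi<-1}.
$$

Both $P$ and $Q$ are pointwise nonnegative. Their row integrals are at most $4\delta/n$ and $4\delta$, respectively. The remainder satisfies $|S|\le4|\xi|\mathbf1_{-1\le\xi\le\sqrt n}+24\sqrt\delta$. On $[-1,\sqrt n]$, both $t^2$ and $|t|^3$ are at most $\psi_n(t)$. Using $P\le R$ and the Schur test, we obtain

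$$
\begin{gathered}
\mathbb ES^2+\mathbb E|S|^3\le C\delta,\qquad\mathbb EP^2\le4\delta R/n,\qquad\mathbb EP^3\le4\delta R^2/n,\\
\mathbb E(P+Q)\le8\delta,\qquad\|P\|_{\rm op}\le4\delta/n,\qquad\|Q\|_{\rm op}\le4\delta.
\end{gathered}
\tag{11}
$$

We prove one bound for each term in the definition of $\chi_n$.

**The entrywise cube.** We have $\mathbb E\kappa^3=(2/R)^3\|\mathbb E(V-\mathbb EV)^{\otimes3}\|^2\ge0$. Since $\kappa\le|S|+P$, it follows that

$$
\mathbb E|\kappa|^3\le2\,\mathbb E\max\{\kappa,0\}^3\le C\delta(1+R^2/n).
$$

At each point, either $|\kappa|\le2|S|$ or $|\kappa|\le2(P+Q)$. Hence $\kappa^2\le4S^2+\big(2|\kappa|^3(P+Q)\big)^{1/2}$. By Cauchy–Schwarz and (11),

$$
\frac{R^2}{4d}\le\frac{(\operatorname{tr}\kappa)^2}d\le\mathbb E\kappa^2\le C\delta\Big(1+\frac R{\sqrt n}\Big).
$$

Thus $d\delta\ge cR\min\{R,\sqrt n\}$.

**The operator cube.** Let $t_i$ be the positive eigenvalues of $Q$, with orthonormal eigenfunctions $\varphi_i$. Put $a_i=\langle\varphi_i,S\varphi_i\rangle$ and $b_i=\langle\varphi_i,P\varphi_i\rangle$.

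Since $Q=S+P-\kappa$ and $\kappa$ is positive semidefinite, $t_i\le2\max\{a_i,b_i\}$. Considering which of the two is larger gives

$$
t_i^3\le4\|Q\|_{\rm op}\,a_i^2+8\|P\|_{\rm op}\,b_i^2.
$$

We have $\sum_ia_i^2\le\mathbb ES^2$ and $\sum_ib_i^2\le\mathbb EP^2$. By (11),

$$
\sum_it_i^3\le C\delta^2(1+R/n^2).
$$

The trace of the operator $Q^3$ is $\mathbb E[Q(V,V')Q(V',V'')Q(V'',V)]$, where $V''$ is a third independent copy. This trace is nonnegative. So the negative spectral part $Q_-$, taken as a positive semidefinite operator, satisfies $\operatorname{tr}Q_-^3\le\sum_it_i^3$.

Let $\Pi$ be the orthogonal projection onto the range of $\kappa$. Hölder's inequality for Schatten norms gives

$$
\begin{aligned}
\frac R2\le\operatorname{tr}(\Pi\kappa)&\le\operatorname{tr}\big(\Pi(S+P)\big)+\operatorname{tr}(\Pi Q_-)\\
&\le C\big(d\delta(1+R/n)\big)^{1/2}+C\big(d^2\delta^2(1+R/n^2)\big)^{1/3}.
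\end{aligned}
$$

One of the last two terms is at least $R/4$. In the first case, $d\delta\ge cR\min\{R,n\}$. In the second, $d\delta\ge cR\min\{\sqrt R,n\}$. The latter bound therefore holds in both cases. ∎

We now prove Theorem 3, whose upper bound is Theorem 1. Let $f$ be an $\epsilon$-optimal encoder into $\mathbb R^d$, with $\epsilon>0$. We must show that $\epsilon\ge c\rho$, where $\rho=\rho(d,n)\le1$. We may assume $\epsilon\le\min\{\epsilon_0,\rho\}$. By Theorem 2, $R\ge c/\epsilon\ge16$.

Let $V$ have the law of $f(1,U)$ conditional on $U\in G$, with $G$ from Lemma 4(ii). For $u\in G$ and small $\epsilon_0$, we have $\mathbb E\|f(1,u)-f(1,U')\|\le R+1$. The triangle inequality gives $\|V-V'\|\le2R+2\le3R$. Conditioning on $G$ at most doubles the bound in Lemma 4(ii). So Lemma 6 applies with $\delta=C\epsilon$ and yields

$$
d\epsilon\ge cR\,\chi_n(R). \tag{12}
$$

The function $\chi_n$ is nondecreasing, and $\chi_n(tR)\ge t\chi_n(R)$ for $0<t\le1$. Using $R\ge c/\epsilon$, then $\epsilon\le\rho$, and then (1), we conclude that

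$$
d\epsilon^2\ge c\,\chi_n(1/\epsilon)\ge c\,\chi_n(1/\rho)=c\,d\rho^2. \qquad∎
$$

### A.6 Proof of Theorem 4

Here the constants may depend on $n$. Use Lemma 3(ii) in (10), so that $\theta=C\sqrt\epsilon$. For small $\epsilon_0$, this gives $R\ge c/\sqrt\epsilon\ge16$. Lemma 5 then gives $\operatorname{sh}(f)\le C\sqrt\epsilon$.

The derivation of (12) used only Lemmas 4 and 6 and the bound $R\ge16$, so it applies to every $m$. Since $\chi_n(R)\ge1$, it gives $d\epsilon\ge c/\sqrt\epsilon$, that is, $\epsilon\ge c\,d^{-2/3}$. This inequality is trivial for $\epsilon>\epsilon_0$.

The upper bound follows from Theorem 1, because $\rho(d,n)=\sqrt{n/d}$ for $d\ge n^5$ and $\rho\le1$ always. ∎

## B Additional Theoretical Analysis

We verify the claim in Sec. 5 about inner-product similarity. Replace $D_j$ by $-\langle f(X_0,U_0),f(X_j,U_j)\rangle$. Averaging over the nuisance gives the matrix with entries $-\langle\mathbb Ef(a,U),\mathbb Ef(b,U)\rangle$, which belongs to $\mathcal C$. By Jensen's inequality, the loss is at least $F^*$.

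Conversely, represent a minimizer $A^*$ as in (2), and define

$$
f_t(a,u)=\big(\sqrt2\,g_a,\ t-\beta_a/t\big)\in\mathbb R^m.
$$

This encoder ignores $u$, and $-\langle f_t(a,u),f_t(b,u')\rangle=A^*_{ab}-t^2+O(t^{-2})$. Its loss therefore tends to $F^*=\mathcal L_n^{\rm opt}$ as $t\to\infty$. ∎
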